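# Minimum-Width Networks with Any Smooth or Leaky Activation Can Achieve the Approximation Rate $L^{-2/d}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Two limits govern deep narrow networks. Universal $L^p$ approximation of mappings from $[0,1]^d$ to $\mathbb R^v$ requires width $\max\{d,v,2\}$ for monotone activations, and the best rate that ReLU networks of fixed width and depth $L$ attain on Lipschitz targets is $L^{-2/d}$. Known constructions with this rate use spare neurons, and the narrowest ones for Sigmoid or Tanh use about three times the minimum width. We prove that the two limits can be reached together. For every continuous activation that is twice continuously differentiable and non-affine on some interval, and for LeakyReLU, networks of width $\max\{d,v,2\}$ and depth $\mathcal O(L)$ approximate every continuous $f$ with $L^p$ error $\mathcal O(\omega_f(L^{-2/d}))$. For $d\ge2$, width $d+v$ gives the same rate in the uniform norm. This answers a question of Liu and Chen (2024) about LeakyReLU, with no extra neuron. The proof shows that two neurons per layer suffice to read a table of $L^2$ bits in $\mathcal O(L)$ layers, using only the behavior of the activation near one point.

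## 1. Introduction and Main Results

Universal approximation was first proved for shallow networks of unbounded width. Its counterpart for deep networks has led to two quantitative questions: how narrow can a universal network be, and how fast can its error decay with depth?

Each question has been answered for many activations. In $L^p$, the minimum width is $\max\{d,v,2\}$ (Cai, 2023; Kim et al., 2024; Shin et al., 2025). For ReLU networks of large enough fixed width, the optimal rate is $L^{-2/d}$ (Yarotsky, 2018). The constructions behind these answers are very different. The fast ones keep an input, a memory and a partial sum in separate neurons, while at the minimum width the input may fill the whole layer.

Liu & Chen (2024) brought the two answers close for ReLU. They obtained the optimal $L^p$ rate at width $\max\{d+1,5\}$, and the uniform rate $L^{-2/(d+1)}$ at width $d+11$. Their widths double for LeakyReLU and triple for Sigmoid and Tanh. They asked whether LeakyReLU can attain the optimal $L^p$ rate at width $d+\mathcal O(1)$.

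*Table 1. Scalar targets and $d\ge 2$. The last column is the rate for Lipschitz functions.*

| Reference | Norm | Activation | Width | Rate |
|---|---|---|---|---|
| Yarotsky (2018) | uniform | ReLU | $2d+10$ | $L^{-2/d}$ |
| Cai (2023); Shin et al. (2025) | $L^p$ | LeakyReLU; Sigmoid, Tanh, … | $d$ | not given |
| Liu & Chen (2024) | $L^p$ | ReLU / LeakyReLU / Tanh | $1,2,3$ times $\max\{d+1,5\}$ | $L^{-2/d}$ |
| Liu & Chen (2024) | uniform | ReLU / LeakyReLU / Tanh | $1,2,3$ times $d+11$ | $L^{-2/(d+1)}$ |
| **Theorem 1.1** | $L^p$ | any curved or leaky | $d$ | $L^{-2/d}$ |
| **Theorem 1.1** | uniform | any curved or leaky | $d+1$ | $L^{-2/d}$ |

**Motivation: the price of the last neurons.** A minimum-width theorem would say little about expressive power if the last neurons could be saved only at an enormous cost in depth. We show that, in the worst case over continuous functions, saving them costs only a constant factor relative to the best fixed-width ReLU networks.

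### 1.1. Main Results and Contributions

We write $|\cdot|$ for the maximum norm and set $\omega_f(t)=\sup\{|f(\mathbf x)-f(\mathbf y)|:\|\mathbf x-\mathbf y\|_2\le t\}$. A continuous activation $\sigma$ is called

- **curved** if $\sigma(a+t)=\sigma(a)+\sigma_1t+\sigma_2t^2+o(t^2)$ at some point $a$, with $\sigma_1\sigma_2\neq0$;
- **leaky** if at some point its one-sided derivatives are distinct, nonzero and of the same sign.

A continuous activation that is $C^2$ and non-affine on some interval is curved. Examples are Sigmoid, Tanh, Arctan, Softsign, ELU, SELU, Softplus, GELU, SiLU, Mish, $\mathrm{ReLU}^2$ and all non-affine polynomials.

**Theorem 1.1.** *Let $\sigma$ be curved or leaky, let $f\in C([0,1]^d;\mathbb R^v)$, and let $L\in\mathbb N^+$.*

*(i) For $p\in[1,\infty)$, there is a $\sigma$-network $\rho$ of width $\max\{d,v,2\}$ and depth at most $C(d,v,p)L$ such that*
$$\|f-\rho\|_{L^p([0,1]^d)}\le(\sqrt d+5)\,\omega_f(L^{-2/d}).$$

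*(ii) For $d\ge2$, there is a $\sigma$-network $\rho$ of width $d+v$ and depth at most $C(d,v)L$ such that*
$$\|f-\rho\|_{L^\infty([0,1]^d)}\le(\sqrt d+5)\,\omega_f(L^{-2/d}).$$

The contributions are the following.

▷ For monotone activations, the width in (i) is the least at which approximation is possible at all. The same holds in (ii) when $v=1$.

▷ The theorem makes no assumption on the global shape of $\sigma$. In particular, $\sigma$ need not resemble ReLU or a step function at large scales.

▷ We prove a general transfer theorem for approximation schemes that use one table look-up (Theorem 3.1). It also gives the rate $L^{-2s/d}$ on Hölder classes of every order.

## 2. Related Work

### 2.1. Minimum Width

Hanin & Sellke (2017) determined the minimum width for uniform approximation of scalar functions by ReLU networks. Kidger & Lyons (2020) proved universality at width $d+v+2$ for very general activations. Exact $L^p$ thresholds are due to Park et al. (2021), Cai (2023), Kim et al. (2024) and Shin et al. (2025). Hernandez & Zuazua (2026) give the rate $L^{-1/d}$, with explicit weight bounds, for ReLU at width $d+1$. They note the absence of such quantitative bounds at width $d$.

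**Approaches.** We keep the encode–memorize–decode outline of Park et al. (2021), and the extraction of the identity and the square from an activation used by Kidger & Lyons (2020). Computing a value and then undoing the computation is due to Bennett (1973). Our product rule is analogous to the few-register computations of Ben-Or & Cleve (1992) and Bringmann et al. (2018). Hénon-like maps, which appear in our pull-back rule, were used for approximation by Turaev (2003).

### 2.2. Approximation Rate

The exponent $2/d$ rests on bit extraction (Koiran & Sontag, 1997; Bartlett et al., 1998; Yarotsky, 2018). Yarotsky & Zhevnerchuk (2020) showed that polynomial activations can also extract bits efficiently. Zhang et al. (2023) transfer ReLU constructions to other activations, with a constant-factor increase in width for sigmoidal ones.

**Approaches.** We store a function through its increments, as Kolmogorov & Tikhomirov (1959) do, and store many words in one weight, as Vardi et al. (2022) do. The new step is to perform the necessary arithmetic, with exponentially small error, in two neurons and linear depth.

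## 3. Theoretical Results and Proof Ideas

Fix $c\ge1$ and let $N\le L^c$ be a power of two. A map $F:\{0,\dots,N\}^d\to\mathbb Z^v$ with $|F|\le L^c$ is a **look-up function** if
$$F(\beta)=\Gamma_2\big(\beta,W_{\Gamma_1(\beta)}\big).$$
Here $\Gamma_1,\Gamma_2$ are Boolean circuits of size at most $(\log L)^c$. The words $W_0,\dots,W_{m-1}$ are arbitrary strings of at most $c\log L$ bits, and $m\le cL^2/\log L$.

**Theorem 3.1.** *Let $\sigma$ be curved or leaky, let $L\ge L_0(d,v,c)$, and let $F$ be a look-up function. Suppose $h\in C([0,1]^d;\mathbb R^v)$ satisfies $|h(\mathbf x)-F(\beta)|\le E$ whenever $|N\mathbf x-\beta|\le1$.*

*(i) For $p<\infty$, a network of width $\max\{d,v,2\}$ and depth $\mathcal O(L)$ approximates $h$ within $E+3$ in $L^p$.*

*(ii) Let $d\geq2$, and assume that $\sigma$ is curved or that $|F|\le cL$. Then a network of width $d+v$ and depth $\mathcal O(L)$ approximates $h$ uniformly within $E+3$.*

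*The implied constants depend only on $d,v,c,p$.*

**Corollary 3.2.** *For $s>0$, the unit ball of the Hölder space $C^s([0,1]^d;\mathbb R^v)$ is approximated with error $\mathcal O(L^{-2s/d})$ at depth $\mathcal O(L)$. This holds in $L^p$, $p<\infty$, at width $\max\{d,v,2\}$ for curved or leaky $\sigma$. It holds uniformly at width $d+v$ for curved $\sigma$ and $d\ge2$.*

**Corollary 3.3.** *Theorem 1.1 holds for ReLU with one more neuron per layer.*

### 3.1. Proof Ideas: $L^p$ Norm

We build networks from affine maps and *shears* $(\mathbf x,y)\mapsto(\mathbf x,y+g(\mathbf x))$. The *cost* $\langle g\rangle$ is the depth at which the shear can be approximated arbitrarily well without extra neurons. A *program* is a composition of affine maps and shears. Appendix A gives the formal definitions.

**Step 1. A calculus of shears.** For curved activations we prove
$$\langle g^2\rangle\le2\langle g\rangle+1,\qquad \langle P'\cdot(g\circ P)\rangle\le\langle g\rangle+2\langle P\rangle .$$
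In the second rule $\langle g\rangle$ has coefficient one. This makes certain polynomials of degree $2^L$ available at cost $\mathcal O(L)$.

**Step 2. Short computations.** Given $\tau\in[0,1)^d$ and $0<\eta\le1/4$, call $\mathbf x\in[0,1]^d$ *regular* if every $Nx_i+\tau_i$ is at distance at least $\eta$ from $\mathbb Z$. Put $\beta(\mathbf x)=\lfloor N\mathbf x+\tau\rfloor$.

**Proposition 3.4.** *Let $w\ge\max\{d,v,2\}$, let $N\le2^\kappa$ be a power of two, and let $\eta\ge2^{-\kappa}$. Let $\Gamma$ be a circuit of size at most $\kappa$ that maps $\beta$ to $v$ fixed-point numbers with at most $\kappa$ binary digits. There is a program $P$ on $\mathbb R^w$ of cost $\kappa^{\mathcal O(1)}$ such that:*

*(a) $|P(\mathbf x)-\Gamma(\beta(\mathbf x))|\le2^{-\kappa}$ for regular $\mathbf x$, with no error if $\sigma$ is leaky;*

*(b) $|P|\le2^{\kappa^{\mathcal O(1)}}$ on $[0,1]^d$;*

*(c) if $v=1$ and $|\Gamma|\le1$, then $|P|\le1$ on $[0,1]^d$.*

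**Step 3. One long computation.** Step 2 is affordable only for numbers with polylogarithmically many digits, whereas the table needs numbers with about $L$ digits. Let $\psi(\theta)=\cos2\pi\theta$ in the curved case and $\psi(\theta)=\operatorname{dist}(\theta,\mathbb Z)$ in the leaky case.

**Proposition 3.5.** *Fix $r\in\mathbb N^+$ and let $K\ge2$ be a power of two. There are points $x_{k,\ell,u}\in[-1,1]$, indexed by $0\le k,\ell<K$ and $0\le u<K^r$, and a constant $C(r)$ with the following properties.*

*(a) Circuits of size $(\log K)^{\mathcal O(1)}$ compute $x_{k,\ell,u}$ to $\mathcal O(\log K)$ digits.*

*(b) For all $\xi_k\in[0,\frac12]$, $M_\ell\in[0,2^K]$ and $\gamma\in[0,1]$, a program on $\mathbb R^2$ of cost $\mathcal O(K)$ computes a function $G:[-1,1]\to[-1,1]$ with*
$$|G(x)-\psi(M_\ell\xi_k+\gamma u)|\le2^{-K}\qquad\text{whenever }|x-x_{k,\ell,u}|\le K^{-C(r)}.$$

**Step 4. Reading the table.** The digits of $\xi_k$ hold one row of the table. Multiplication by $M_\ell$ moves the desired word to the binary point, and the periodic function $\psi$ discards the earlier words. A second short computation produces the output.

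### 3.2. Proof Ideas: Uniform Norm

The program above destroys its input, but only through singular affine maps. After an arbitrarily small perturbation it can be run backwards. Thus it can add its result to one further neuron and then restore the input, at twice the cost. We apply this to $2^d$ shifted grids and combine the results with a partition of unity that vanishes at irregular points.

### 3.3. Optimality

**Width.** For any activation, $L^p$ universality requires width at least $\max\{d,v\}$ (Cai, 2023). For monotone $\sigma$, width one produces only monotone functions, and uniform universality requires width at least $d+1$ (Johnson, 2019). For LeakyReLU, width $d+v$ is necessary in the uniform norm when $d\in\{2,3,4,7,8\}$ and $v\le d$ (Chu & Weinkove, 2026).

**Rate.** If a class of fixed-width networks has VC dimension at most $D$, its worst-case $L^p$ error on 1-Lipschitz functions is at least $c(p,d)D^{-1/d}$ (Siegel, 2023; Liu & Chen, 2024, Theorem 3.5). For piecewise polynomial activations and Softsign, $D=\mathcal O(L^2)$ (Liu & Chen, 2024, Corollary 3.6). For these activations the rate in Theorem 1.1 is therefore optimal among all fixed widths.

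For transcendental activations the corresponding known lower bound is $L^{-4/d}$. The next result shows that any exponent better than $2/d$ would require doubly exponential weights.

**Theorem 3.6.** *Let $\sigma$ be Sigmoid, Tanh, Arctan, ELU, SELU, Softplus, GELU, SiLU or Mish. Consider networks of fixed width and depth $L$ whose parameters are bounded by $\mathcal B\ge16$. For large $L$ and $1\le p\le\infty$, their worst-case $L^p$ error on 1-Lipschitz functions is at least a constant times*
$$\big(L^2(\log L+\log\log\mathcal B)\big)^{-1/d}.$$

## 4. Concluding Remarks and Discussion

**Invertible Networks.** Let $d=v\ge2$ and let $\sigma$ be strictly monotone. A small perturbation makes all matrices in Theorem 1.1(i) invertible. Injective networks therefore attain the same $L^p$ rate.

**Size of the Weights.** The construction passes to limits at fixed depth and gives no bound on the weights. In particular, we do not claim that its weights lie in the range where Theorem 3.6 is sharp.

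**Remaining Cases.** Part (ii) does not cover $d=1$. For transcendental activations with unrestricted weights, we do not prove that $2/d$ is the best exponent.

## A. Preliminaries and Notations

### A.1. Networks and Programs

A network of width $w$ and depth $D$ is a map $A_D\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where the $A_i$ are affine and the hidden layers have $w$ coordinates. We call these coordinates *registers*. Inputs are padded with zeros, and outputs are read from the first registers.

**Definition A.1.** A continuous map $\mathbb R^w\to\mathbb R^w$ has *cost* at most $D$ if it is a locally uniform limit of networks of width $w$ and depth at most $D$.

Affine maps have cost zero, and cost is subadditive under composition. The maps of cost at most $D$ are closed under locally uniform limits.

In the curved case, let
$$\vartheta(t)=\frac{\sigma(a+t)-\sigma(a)}{\sigma_1}=t+c_2t^2+o(t^2),\qquad c_2\ne0.$$
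Then $\vartheta(\epsilon t)/\epsilon\to t$ as $\epsilon\to0$.

In the leaky case, rescaling $\sigma$ at its corner gives in the limit the function $\lambda$ with $\lambda(t)=t$ for $t\ge0$ and $\lambda(t)=\alpha t$ for $t<0$. Here $\alpha>0$ and $\alpha\ne1$. We have $\lambda(t+R)-R\to t$ as $R\to\infty$, and $\lambda^{-1}(t)=-\lambda(-t)/\alpha$.

In both cases, therefore, additional registers can be carried unchanged at no additional cost. Applying $\vartheta$, respectively $\lambda^{\pm1}$, to one register costs at most one.

Let $S_g(\mathbf x,y)=(\mathbf x,y+g(\mathbf x))$, and let $\langle g\rangle$ be its least cost. Then $\langle g+h\rangle\le\langle g\rangle+\langle h\rangle$. Multiplying $g$ by a scalar, or making an invertible affine change of $\mathbf x$, does not increase $\langle g\rangle$.

A *program* is a finite composition of shears and possibly singular affine maps. Its cost is the sum of the costs of its shears. If a second register is free, a program can replace $x$ by $g(x)$ at cost $\langle g\rangle$: apply $S_g$ to $(x,0)$, erase $x$, and swap.

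In the leaky case, the sequence $x\leftarrow\lambda(x)$, $y\leftarrow y+x$, $x\leftarrow\lambda^{-1}(x)$ shows that $\langle\lambda\rangle\le2$. Hence a univariate continuous piecewise linear (CPwL) function with $j$ breakpoints has cost at most $2j$.

### A.2. The Calculus of Shears

**Lemma A.2.** *Let $\sigma$ be curved.*

*(a) $\langle g^2\rangle\le2\langle g\rangle+1$ and $\langle gh\rangle\le4\langle g\rangle+4\langle h\rangle+2$.*

*(b) If $P=P_j\circ\cdots\circ P_1$ with univariate polynomials $P_i$, then*
$$\langle P'\cdot(g\circ P)\rangle\le\langle g\rangle+2\sum_i\langle P_i\rangle.$$

*Proof.* (a) The map
$$y\mapsto\frac{\vartheta\big(c_2\epsilon^2y+\epsilon g(\mathbf x)\big)-\epsilon g(\mathbf x)}{c_2\epsilon^2}$$
uses two shears by multiples of $g$ and one activation. It converges locally uniformly to $y+g(\mathbf x)^2$. For products, use $4gh=(g+h)^2-(g-h)^2$.

(b) By induction it suffices to take $j=1$. The map $H(x,y)=(P(x)-y,\,x)$ and its inverse $H^{-1}(u,z)=(z,\,P(z)-u)$ each cost at most $\langle P\rangle$. Let $D_\epsilon(x,y)=(x,\epsilon y)$. Then
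$$D_\epsilon^{-1}H^{-1}S_{\epsilon g}HD_\epsilon(x,y)=\Big(z,\ y+\frac{P(z)-P(x)}{\epsilon}\Big),\qquad z=x+\epsilon g(P(x)-\epsilon y).$$
As $\epsilon\to0$, this converges locally uniformly to $(x,\,y+P'(x)g(P(x)))$. □

In particular, polynomials of bounded degree have bounded cost, whatever their coefficients.

**Lemma A.3.** *Let $\sigma$ be curved and $m\in\mathbb N^+$. There is a polynomial of cost $\mathcal O(m^3)$ within $\mathcal O(e^{-m})$ of $|x|$ on $[-1,1]$.*

*Proof.* We use a standard exponential sum (cf. Beylkin & Monzón, 2010). The Fourier transform of $s\mapsto\exp(s/2-e^s)$ is Euler's $\Gamma(\frac12-i\xi)$, whose modulus is $(\pi/\cosh\pi\xi)^{1/2}$. Poisson summation over the points $s=j/m+\log x^2$ gives, uniformly on $[-1,1]$,
$$|x|=\frac1{m\sqrt\pi}\sum_{j\in\mathbb Z}e^{j/(2m)}x^2\exp(-e^{j/m}x^2)+\mathcal O(e^{-\pi^2m}).$$
The $j$th summand is at most $e^{-|j|/(2m)}$. Restricting the sum to $|j|\le2m^2$ therefore adds an error $\mathcal O(e^{-m})$.

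For $a\le e^{2m}$ and $t\in[0,1]$, replace $e^{-at}$ by $(1-at/M)^{M-1}$, where $M=2^{\mathcal O(m)}$ is a sufficiently large power of two. This adds a total error $\mathcal O(e^{-m})$. The replacement is a multiple of the derivative of $(1-at/M)^M$, which is a composition of $\mathcal O(m)$ quadratics. By Lemma A.2(b) with $g=1$, it has cost $\mathcal O(m)$.

The approximant thus has the form $x^2g(x^2)$ with $\langle g\rangle=\mathcal O(m^3)$. Lemma A.2(b) gives $xg(x^2)$, and Lemma A.2(a) multiplies it by $x$. □

A *PL program of size $\kappa$* is a composition of at most $\kappa$ maps. Each is either an affine map with coefficients bounded by $2^\kappa$ or a shear by the ReLU of one register.

**Lemma A.4.** *If $\sigma$ is leaky, a PL program of size $\kappa$ has cost at most $2\kappa$. If $\sigma$ is curved, it is within $2^{-\kappa}$ on $[-1,1]^w$ of a program of cost $\kappa^{\mathcal O(1)}$.*

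*Proof.* The first claim was shown above. For the second, all intermediate values and the Lipschitz constants of all partial compositions are at most $2^{\mathcal O(\kappa^2)}$. In each $\mathrm{ReLU}(x)=(x+|x|)/2$, replace $|x|$ by the rescaled polynomial of Lemma A.3 with $m=\mathcal O(\kappa^2)$. □

## B. Proof of (i) of Theorem 3.1

We use the standard fact that arithmetic operations and the cosine can be evaluated to $j$ digits by circuits of size $j^{\mathcal O(1)}$.

### B.1. Proof of Proposition 3.4

We first construct an exact PL program of size $\kappa^{\mathcal O(1)}$.

Say that a register *holds $t$ bits* if its value lies in $[0,2^t)$ and has fractional part at most $1-\eta$. Let $\mathrm{st}$ be the CPwL function equal to $0$ on $(-\infty,-\eta]$, equal to $1$ on $[0,\infty)$, and linear in between. If $X$ holds $t$ bits and $Y$ holds $t'$ bits, the shears
$$Y\leftarrow Y+2^{t'}\mathrm{st}(X-2^{t-1}),\qquad X\leftarrow X-2^{t-1}\mathrm{st}(Y-2^{t'})\tag{1}$$
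move the leading bit of $X$ to the front of $Y$. Both fractional parts are unchanged.

*Encoding.* Replace each $x_i$ by $Nx_i+\tau_i$. At a regular point, each input register now holds $1+\log_2N$ bits. Use (1) to move all these bits to register 1, and erase the other registers. Then move the bits to register 2 and erase register 1. Register 2 now contains an integer whose bits are those of $\beta(\mathbf x)$ in a known order.

*Evaluating the circuit.* Pad this string with zeros as work space. On integer strings of fixed length, a cyclic rotation is affine on each of two intervals. Any operation on the three leading bits is affine on each of eight intervals. Both are therefore restrictions of CPwL functions with $\mathcal O(1)$ breakpoints, and can be applied using the free register. Polynomially many rotations and swaps of the two leading bits realize any permutation. We can thus evaluate $\Gamma$ gate by gate, and then clear all bits except the outputs.

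*Decoding.* Arrange the output bits suitably and distribute them among $v$ registers by (1). An affine map converts the resulting integers to the required fixed-point numbers.

All coefficients are at most $2^{\kappa^{\mathcal O(1)}}$, which gives (b). Lemma A.4 gives (a). For (c), clip the scalar output to $[-1,1]$ using a free register. In the curved case, approximate the clipped program within $\delta\le2^{-\kappa-1}$ and divide by $1+\delta$. □

### B.2. Proof of Proposition 3.5

**Leaky activations.** Set $x_{k,\ell,u}=(uK^2+\ell K+k+\frac12)/K^{r+2}$. Apply Proposition 3.4 with $N=K^{r+2}$, $\tau=0$ and $\eta=1/4$. From any $x$ within $1/(4K^{r+2})$ of this point, it produces exactly the registers $(k,\ \bar uK+\ell)$, where $\bar u$ is $u$ with its bits reversed.

A shear with at most $K$ breakpoints adds $\xi_k$ to the second register. Erase the first register and apply (1) repeatedly to obtain $(u,\ \ell+\xi_k)$. A CPwL function with at most $2K$ breakpoints maps $\ell+\xi$ to $M_\ell\xi$ for all $\xi\in[0,\frac12]$. Rescaling the first register and applying this shear gives $\theta=M_\ell\xi_k+\gamma u$.

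Erase the second register and clip $\theta$ to $[0,2^J]$, where $J=\mathcal O(K)$ is large enough to leave the intended values unchanged. Apply the folds $t\mapsto\min\{t,2^j-t\}$ for $j=J,\dots,0$. Each fold preserves $\operatorname{dist}(t,\mathbb Z)$, and the final value lies in $[0,\frac12]$. It therefore equals $\psi(\theta)$. The total cost is $\mathcal O(K)$.

**Curved activations.** Let $T_m$ be the Chebyshev polynomial, so that
$$T_{mm'}=T_m\circ T_{m'},\qquad T_m'(\cos\phi)\sin\phi=m\sin m\phi .$$
For each of the first $r+2$ odd primes $q$, let $P_q$ be the least power of $q$ with $P_q/q>2K$. Then $P_q=\mathcal O(K)$, and $Q=\prod_qP_q=K^{\mathcal O(1)}$. Define the nodes
$$x_s=\cos\frac{\pi s}{2Q},\qquad 0<s<2Q,\quad s\text{ odd}.$$

Assign one prime to each of $k$, $\ell$ and the $r$ base-$K$ digits of $u$. By the Chinese remainder theorem, there is a unique odd $s\in(0,2Q)$ whose residue modulo each $P_q$ is one plus the assigned number. Put $x_{k,\ell,u}=x_s$. Claim (a) follows.

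*Step 1: tables.* Fix $P=P_q$ and numbers $t_1,\dots,t_K\in[0,2^{\mathcal O(K)}]$. We construct a polynomial $\Lambda$ of cost $\mathcal O(K)$ and degree $2^{\mathcal O(K)}$, bounded by $2^{\mathcal O(K)}$ on $[-1,1]$, such that
$$\Lambda(x_s)=t_j\quad\text{whenever }s\equiv j\pmod P,\quad 1\le j\le K.\tag{2}$$

Let $h_0$ be the odd function on $\mathbb Z/P$ with $h_0(\pm j)=\pm\sqrt{t_j}$ for $1\le j\le K$, and $h_0=0$ elsewhere. Put
$$h_1(j)=h_0(j)-\tfrac12h_0(j+P/q)-\tfrac12h_0(j-P/q).$$
This function is odd. It agrees with $h_0$ on $\{1,\dots,K\}$ because $P/q>2K$. Its Fourier coefficient at frequency $\nu$ contains the factor $1-\cos(2\pi\nu/q)$, so it vanishes when $q\mid\nu$.

Let $a$, with $2\le a<q^2$, be a primitive root modulo $q^2$, and hence modulo $P$. Every remaining frequency is a power of $a$ modulo $P$. Consequently
$$h_1(j)=\sum_{0\le i<P(1-1/q)}c_i\sin\frac{2\pi a^ij}{P},\qquad |c_i|\le\max|h_1|.$$
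Set $m_i=4a^iQ/P$ and define
$$g=\sum_i\frac{c_i}{m_i}T_{m_i}',\qquad \Lambda(x)=(1-x^2)g(x)^2 .$$
Then $\Lambda(\cos\phi)=(\sum_ic_i\sin m_i\phi)^2$. This proves (2) and the bounds on size and degree.

To bound the cost, write $g$ in nested form:
$$g=T_{m_0}'\cdot(g_0\circ T_{m_0}),\qquad g_i=\frac{c_i}{m_i}+T_a'\cdot(g_{i+1}\circ T_a),$$
with $g_i=0$ after the last index. By Lemma A.2(b), each step adds $\mathcal O(1)$ to the cost. Also, $T_{m_0}$ is a composition of $\mathcal O(\log K)$ polynomials of bounded degree. Hence $\langle g\rangle=\mathcal O(K)$, and Lemma A.2(a) gives $\langle\Lambda\rangle=\mathcal O(K)$.

Now multiply the tables for $\xi_k$ and $M_\ell$, and add one table for each digit of $u$. This gives a polynomial $\Theta$ with
$$\Theta(x_{k,\ell,u})=M_\ell\xi_k+\gamma u,\qquad\langle\Theta\rangle=\mathcal O(K).$$
Its degree and its maximum modulus on $[-1,1]$ are $2^{\mathcal O(K)}$. By Markov's inequality, so is its Lipschitz constant there.

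*Step 2: moving onto a node.* Let
$$\Phi(x)=x-\frac{(1-x^2)T_{2Q}'(x)}{4Q^2},\qquad\text{so that}\qquad\Phi(\cos\phi)=\cos\phi-\frac{\sin\phi\,\sin2Q\phi}{2Q}.$$
Lemma A.2 gives $\langle\Phi\rangle=\mathcal O(\log K)$. At a node, $\sin2Q\phi=0$ and $\cos2Q\phi=-1$. Hence $\Phi(x_s)=x_s$ and $\Phi'(x_s)=0$.

The map $\Phi$ preserves $[-1,1]$. Indeed, let $\phi\in[0,\pi]$. If $\sin2Q\phi\ge0$, then clearly $\Phi\le1$. Otherwise $\phi>\pi/(2Q)$, so $\tan(\phi/2)>1/(2Q)$. This means $\sin\phi/(2Q)\le1-\cos\phi$, and again $\Phi\le1$. The lower bound follows because $\Phi$ is odd.

Markov's inequality now gives $|\Phi''|\le D:=(2Q+1)^4$ on $[-1,1]$, so
$$|\Phi(x)-x_s|\le\tfrac D2|x-x_s|^2.$$
If $|x-x_s|\le1/D$, then the $j$th iterate is within $(2/D)2^{-2^j}$ of $x_s$. Apply $\Phi$ a suitable $\mathcal O(\log K)$ number of times, and then apply $\Theta$. The result $\theta$ is within $2^{-K-4}$ of $M_\ell\xi_k+\gamma u$. For every input in $[-1,1]$, we have $|\theta|\le2^{\mathcal O(K)}$.

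*Step 3: the cosine.* Put $t=2\pi\theta$. Choose $J=\mathcal O(K)$ so that $|t|\le2^J$ and $|t|^3/4^J\le2^{-K-1}$ for all inputs in $[-1,1]$. Output
$$T_{2^J}\Big(1-\frac{t^2}{2\cdot4^J}\Big)=\cos\Big(2^{J+1}\arcsin\frac t{2^{J+1}}\Big).$$
This lies in $[-1,1]$ and differs from $\cos t$ by at most $|t|^3/4^J$. It is a composition of $J+1$ quadratics. The total cost is $\mathcal O(K)$ and the total error is at most $2^{-K}$. □

### B.3. Reading the Table

**Lemma B.1.** *Let $F$ be a look-up function, let $L$ be large, and let $w\ge\max\{d,v,2\}$. For every $\tau$ and $\eta$, there is a program on $\mathbb R^w$ of cost $\mathcal O(L)+(\log(L/\eta))^{\mathcal O(1)}$ whose output $g$ satisfies*
$$|g(\mathbf x)-F(\beta(\mathbf x))|\le1\quad\text{for regular }\mathbf x.$$
*On the whole cube, $|g|\le M$, where $M=2^{(\log L)^{\mathcal O(1)}}$ does not depend on $\eta$. If $v=1$, one can take $M$ to be the least power of two with $M\ge\max\{1,\max|F|\}$.*

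*Proof.* Encode $\beta$ as an integer $u$, and regard the words as integers. Choose $B_0=\mathcal O(\log L)$ so that $u$ and all words are less than $2^{B_0}$. Put $B=2B_0+3$ and $J=\lceil m/L\rceil$, and pad the table with zeros. Write $\Gamma_1(\beta)=\ell L+k$ with $0\le k<L$ and $0\le \ell<J$. Define
$$\xi_k=\sum_{i<J}W_{iL+k}\,2^{-B(i+1)},\qquad M_\ell=2^{B\ell},\qquad\gamma=2^{B_0-B}.$$
Since $JB=\mathcal O(L)$, there is a power of two $K=\mathcal O(L)$ with $K\ge\max\{L,JB\}$. Choose a constant $r$ with $K^r\ge2^{B_0}$. Proposition 3.5 applies, with unused entries set to zero. Moreover,
$$\theta_\beta:=M_\ell\xi_k+\gamma u\equiv2^{-B}(z+t)\pmod1,$$
where
$$z=2^{B_0}u+W_{\Gamma_1(\beta)}<2^{2B_0},\qquad 0\le t\le\tfrac18.$$

Both choices of $\psi$ are monotone on $[0,\frac12]$ and satisfy $|\psi(\theta)-\psi(\theta')|\ge2|\theta-\theta'|^2$ there. The intervals $\psi(2^{-B}[z,z+\frac18])$ are therefore ordered, with gaps larger than $2^{-2B}$. By bisection, a circuit of size $B^{\mathcal O(1)}$ recovers $z$ from any approximation of $\psi(\theta_\beta)$ with error at most $2^{-2B-2}$. From $z$ it obtains $\beta$ and $W_{\Gamma_1(\beta)}$, and hence $F(\beta)$.

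We compose three programs, erasing unused registers between them.

1. Proposition 3.4(a,c) maps the cube into $[-1,1]$ and sends each regular $\mathbf x$ within $K^{-C(r)}$ of $x_{k,\ell,u}$. The cost is $(\log(L/\eta))^{\mathcal O(1)}$.
2. Proposition 3.5 produces $G\in[-1,1]$, which at regular points is within $2^{-K}$ of $\psi(\theta_\beta)$. The cost is $\mathcal O(L)$.
3. Proposition 3.4, applied to the scalar $(G+1)/2$ with resolution $N'=2^{2B+4}$, evaluates the recovery circuit.

For the third program we must ensure that the relevant inputs are regular. Put $\eta'=1/(5(N+1)^d)$. The shifts $\tau'\in[0,1)$ for which some $N'(\psi(\theta_\beta)+1)/2+\tau'$ lies within $2\eta'$ of $\mathbb Z$ have measure at most $4/5$. Choose any other shift. Since $N'2^{-K}\le\eta'$ for large $L$, the relevant inputs are regular with margin $\eta'$.

The third program has $\kappa=(\log L)^{\mathcal O(1)}$, does not depend on $\eta$, and always receives an input in $[0,1]$. Proposition 3.4(b) therefore gives the bound $M$. For $v=1$, apply Proposition 3.4(c) to $F/M$ and rescale. □

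*Proof of Theorem 3.1(i).* Apply Lemma B.1 with $w=\max\{d,v,2\}$, $\tau=0$ and $\eta=(M+L^c)^{-p}/(4d)$. The cost is $\mathcal O(L)$. The set $\Omega$ of irregular points has measure at most $2d\eta$, and
$$|h-g|\le E+1+(M+L^c)\mathbb 1_\Omega .$$
Thus $\|h-g\|_{L^p}\le E+2$. By Definition A.1, some network of width $w$ and depth $\mathcal O(L)$ is uniformly within $1$ of $g$ on the cube. □

## C. Proof of (ii) of Theorem 3.1

**Lemma C.1.** *If $g$ is the first coordinate of a program on $\mathbb R^d$ of cost $D$, then $\langle g\rangle\le2D$ on $\mathbb R^{d+1}$.*

*Proof.* Add $\epsilon I$ to every matrix in the program. For small $\epsilon\ne0$, the resulting program $P_\epsilon$ is invertible. Its inverse has the same cost, since $S_h^{-1}=S_{-h}$. Apply $P_\epsilon$ to $\mathbf x$, add the first register to $y$, and apply $P_\epsilon^{-1}$. The result is the shear by the first coordinate of $P_\epsilon$. It converges locally uniformly to $S_g$. □

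**Lemma C.2.** *Let $|g|\le R$ on $[0,1]^d$, let $P$ be a polynomial, and let $0<\delta<1$ and $Y>0$. There is a map $(\mathbf x,y)\mapsto(\mathbf x,y')$ such that*
$$|y'-y-P(g(\mathbf x))|\le\delta\quad\text{on }[0,1]^d\times[-Y,Y].$$
*Its cost is $\mathcal O(\langle g\rangle+1)$ if $\sigma$ is curved and $\mathcal O(\langle g\rangle+1/\delta)$ if $\sigma$ is leaky. The constants depend only on $P$ and $R$.*

*Proof.* The curved case follows from Lemma A.2(a).

In the leaky case, put $\lambda_a(t)=a+\lambda(t-a)$. For real $s$,
$$\lambda_a\big(\lambda_a^{-1}(t)+s\big)-\alpha s=t+(1-\alpha)s\,\chi(t).\tag{3}$$
Here $0\le\chi\le1$, and $\chi(t)=\mathbb 1_{\{t>a\}}$ if $|t-a|>\max\{1,\alpha\}|s|$. This map costs at most two.

Approximate $P$ within $\delta/2$ on $[-R,R]$ by a step function $e_0+\sum_ie_i\mathbb 1_{\{t>a_i\}}$. It can be chosen with $\mathcal O(1/\delta)$ distinct thresholds and jumps $|e_i|\le\delta/2$. Now perform the following operations:

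1. Replace $y$ by $t=\epsilon y+g(\mathbf x)$.
2. For each threshold, apply (3) with $a=a_i$ and $s=\epsilon e_i/(1-\alpha)$.
3. Subtract $g(\mathbf x)$, divide by $\epsilon$, and add $e_0$.

Throughout the second operation, $t=g(\mathbf x)+\mathcal O(\epsilon)$. For small $\epsilon$, all thresholds but at most one therefore contribute exactly $e_i\mathbb 1_{\{g(\mathbf x)>a_i\}}$ to the result. The remaining threshold causes an error of at most $\delta/2$. □

*Proof of Theorem 3.1(ii).* The maps below leave $\mathbf x$ unchanged, so the $v$ components can be accumulated one after another in $v$ registers. We may assume $v=1$.

Let
$$\varphi(t)=\min\big\{1,\max\{0,\,4\operatorname{dist}(t,\mathbb Z)-\tfrac12\}\big\}.$$
Then $\varphi(t)+\varphi(t+\frac12)=1$, so the functions
$$\chi_\tau(\mathbf x)=\prod_{i=1}^d\varphi(Nx_i+\tau_i),\qquad\tau\in\{0,\tfrac12\}^d,$$
form a partition of unity. If $\chi_\tau(\mathbf x)\neq0$, then $\mathbf x$ is regular for $\tau$ with $\eta=1/8$. Let $g_\tau$ be given by Lemma B.1 with $w=d\ge2$, and let $M$ be the power of two in that lemma. Then
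$$\Big|h-\sum_\tau\chi_\tau g_\tau\Big|\le E+1\quad\text{on }[0,1]^d.\tag{4}$$

Fix $\tau$ and $\delta=1/(C_dM)$, where $C_d$ is a large constant. Put $u_0=g_\tau/M$. Using the folds of Section B.2, a PL program of size $\mathcal O(\log L)$ on $\mathbb R^d$ computes $\varphi(Nx_i+\tau_i)$. By Lemma A.4, a program of cost $(\log L)^{\mathcal O(1)}$ computes an approximation $u_i$ with error at most $\delta$.

By Lemma C.1, each of $u_0,\dots,u_d$ has shear cost $\mathcal O(L)$. All of them are bounded by $2$ on the cube. Apply Lemma C.2 to each term of the polarization identity
$$u_0u_1\cdots u_d=\frac1{2^{d+1}(d+1)!}\sum_{\mathbf s\in\{\pm1\}^{d+1}}s_0\cdots s_d\Big(\sum_is_iu_i\Big)^{d+1}.$$

Do this for every $\tau$, starting from $y=0$. For $C_d$ large, the final value satisfies $|My-\sum_\tau\chi_\tau g_\tau|\le1$ on the cube. The cost is $\mathcal O(L)$ in the curved case. In the leaky case it is $\mathcal O(L+M)=\mathcal O(L)$, by the assumption $|F|\le cL$. Passing to a network adds an error of at most $1$. Together with (4), this gives the bound $E+3$. □

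## D. Approximation Rates and Optimality

It suffices to treat large $L$, since smaller values are absorbed in the depth constant. Let $n=2^b$ be the least power of two with $n\ge L^{2/d}$. Divide each line of $\{0,\dots,n\}^d$ parallel to the first axis into *runs* of $b$ consecutive points, the last possibly shorter. There are $\mathcal O(n^d/b)=\mathcal O(L^2/\log L)$ runs.

### D.1. Proof of Theorem 1.1

Let $\varepsilon=\omega_f(1/n)\le\omega_f(L^{-2/d})$. If $\varepsilon=0$, then $f$ is constant. Otherwise put
$$h=\frac{f-f(\mathbf 0)}{\varepsilon},\qquad N=n,\qquad F(\beta)=\lfloor h(\beta/n)\rfloor.$$
At neighboring grid points, each component of $F$ changes by at most one. Hence $|F|\le dn$, which is $\mathcal O(L)$ when $d\ge2$.

For each run, store the first value of $F$ and the subsequent increments. This takes $\mathcal O(\log L)$ bits. Circuits of polylogarithmic size find the run containing $\beta$ and add the appropriate increments. Thus $F$ is a look-up function, with $c$ depending only on $d$ and $v$.

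If $|n\mathbf x-\beta|\le1$, subadditivity of $\omega_f$ gives $|h(\mathbf x)-F(\beta)|\le\lceil\sqrt d\rceil+1$. Apply Theorem 3.1, multiply the output by $\varepsilon$, and add $f(\mathbf 0)$. The error is at most $(\lceil\sqrt d\rceil+4)\varepsilon\le(\sqrt d+5)\varepsilon$. □

### D.2. Proofs of Corollaries 3.2 and 3.3

For a multi-index $\mu$ of order $\|\mu\|_1<s$ and a grid point $\zeta\in\{0,\dots,n\}^d$, let
$$a_\mu(\zeta)=\big\lfloor n^{s-\|\mu\|_1}\partial^\mu f(\zeta/n)\big\rfloor.$$
Taylor's theorem gives
$$a_\mu(\zeta+\mathbf e_1)=\Big\lfloor\sum_{j<s-\|\mu\|_1}\frac{a_{\mu+j\mathbf e_1}(\zeta)}{j!}\Big\rfloor+\mathcal O(1).$$
The values on a run are therefore determined by their initial values and $\mathcal O(b)$ bounded integer corrections. These take $\mathcal O(\log L)$ bits.

Put $N=n^{\lceil s\rceil}$ and $\zeta=\lfloor n\beta/N\rfloor$, and define
$$F(\beta)=\Big\lfloor\sum_\mu \frac{a_\mu(\zeta)}{\mu!}\Big(\frac{n\beta}N-\zeta\Big)^\mu\Big\rfloor.$$
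This is a look-up function, and $|n^sf(\mathbf x)-F(\beta)|=\mathcal O(1)$ whenever $|N\mathbf x-\beta|\le1$. Theorem 3.1 with $h=n^sf$ proves Corollary 3.2.

The leaky construction uses only affine maps and applications of $\lambda$ to a single register. On a compact subset of $\mathbb R^w$, each such application is exactly a ReLU layer of width $w+1$. This proves Corollary 3.3. □

### D.3. Proof of Theorem 3.6

For large $R$, each listed activation is within $1/R$ on $[-R,R]$ of a piecewise polynomial $\sigma_R$ with $\mathcal O(\log R)$ pieces of degree $\mathcal O(\log R)$. For Arctan, use Taylor polynomials on intervals of geometrically growing length. Each of the other activations, restricted to either half-line, extends analytically with polynomial growth to a complex neighborhood of fixed thickness. It is also exponentially close to an affine function at infinity. Use these affine functions outside $[-C\log R,C\log R]$, and Taylor polynomials on intervals of fixed small length inside.

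The activations are Lipschitz. By induction over the layers, there is a constant $C_1\ge1$ such that all pre-activations on the cube are at most $(C_1\mathcal B)^{L+1}$ in modulus. Take $R=(C_1\mathcal B)^{2L+2}$. For $C_1$ large, the same induction shows that replacing $\sigma$ by $\sigma_R$ changes every pre-activation, and the output, by at most $R^{-1/2}$.

A network with $W$ parameters and $U$ units, whose activation has $j$ polynomial pieces of degree at most $j'$, has VC dimension $\mathcal O(WU\log((j'+1)j))$ (Bartlett et al., 2019). The $\sigma_R$-networks thus have VC dimension at most
$$D=C L^2(\log L+\log\log\mathcal B).$$
By the lower bound quoted in Section 3.3, some 1-Lipschitz function is at $L^p$ distance at least $c(p,d)D^{-1/d}/2$ from all of them. Since $R^{-1/2}=o(D^{-1/d})$ as $L\to\infty$, uniformly in $\mathcal B$, the theorem follows. □
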